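# The exact number of support vectors of super sparse SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

If the noise never exceeds $\epsilon$, a support vector machine (SVM) with the $\epsilon$-insensitive loss is known to have $o(n)$ support vectors. We determine their actual number. For $\epsilon$ above the noise bound, every universal kernel, and the usual regularization sequences, it is asymptotic to $2\lambda n\|\mu\|$, where $\mu$ is the Lagrange multiplier of an obstacle problem. For Sobolev kernels of integer order $s$ on $\mathbb R^d$ we treat all regimes of $\lambda\to0$. The number of support vectors then saturates at the scale $n^{d/(d+2s\alpha)}$, where $\alpha$ describes the noise near its endpoints, and it obeys a law of large numbers analogous to the Rényi–Sulanke formula for random polygons. The regression function only needs to be continuous. For $\epsilon$ equal to the noise bound and under a source condition, we obtain both the number of support vectors and the limit distribution of the estimation error.

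## 1 Introduction

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $X$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$ be a training set. Support vector regression [18] returns the minimizer $f_{D,\lambda}\in H$ of

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL_\epsilon(y_i,f(x_i)),\qquad L_\epsilon(y,t):=\max\{0,|y-t|-\epsilon\}.\tag{1}$$

By duality, $f_{D,\lambda}=\sum_i\beta_ik(\cdot,x_i)$, where $\beta$ maximizes

$$\sum_{i}y_i\beta_i-\epsilon\sum_i|\beta_i|-\frac12\sum_{i,j}\beta_i\beta_jk(x_i,x_j)\quad\text{over }[-C,C]^n,\qquad C:=\frac1{2\lambda n}.\tag{2}$$

A sample with $\beta_i\ne0$ is a *support vector*, and it is *free* if also $|\beta_i|<C$. The number $\#SV(f_{D,\lambda})$ of support vectors determines the cost of storing and evaluating the decision function.

The existing theory describes the *fraction* of support vectors, see [15, 16, 2] for classification. For regression with symmetric additive noise of law $Q$, Steinwart and Christmann [17] showed under mild conditions that this fraction tends to $2Q([\epsilon,\infty))$ if $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. So the SVM saves only a constant factor unless the tube covers the noise. In that case they call it *super sparse*, and their result gives $\#SV=o(n)$.

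Later work relates $\#SV/n$ to the probability of missing the tube [6], or studies support vector regression in high-dimensional limits [14, 7]. Power laws for Matérn kernels in classification were derived heuristically in [11]. We know of no result that identifies even the order of growth in the super sparse regime for a universal kernel.

This paper finds the order and the limiting constant. In contrast to the linear regime, both depend on the kernel. For Sobolev kernels and small $\lambda$, support vectors behave like the vertices of a random convex hull. Our main theorem is a counterpart of the formula of Rényi and Sulanke [12]. Like Schütt's extension [13] of that formula to arbitrary convex bodies, it needs no smoothness assumption.

Several ideas in the proofs come from elsewhere. Blowing up to a Poisson model is standard for random polytopes [5]. Differentiating the SVM with respect to the labels is used to compute degrees of freedom [8]. The iteration from large to small scales follows the pattern of [1], and its single step is an energy argument in the spirit of [3].

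## 2 Main results

We always make the following assumption.

**(A)** $X$ is a compact metric space, and $k$ is continuous and universal, i.e., $H$ is dense in $C(X)$. The samples are i.i.d. with $y_i=f^*(x_i)+\xi_i$ and $f^*\in C(X)$. The law $\mathrm P_X$ of $x_i$ is atomless with support $X$. The noise $\xi_i$ is independent of $x_i$ and has a bounded symmetric density $q$ that vanishes outside $[-b,b]$. For some $\alpha\ge1$ and $\kappa>0$,

$$q(b-v)\sim\alpha\kappa v^{\alpha-1}\qquad\text{as }v\searrow0.\tag{3}$$

Uniform noise has $\alpha=1$, and triangular noise has $\alpha=2$. The super sparse regime is $\gamma:=\epsilon-b\ge0$.

For a finite signed measure $\nu$ on $X$ we write $|\nu|$ for its variation, $\|\nu\|:=|\nu|(X)$, and $T_k\nu:=\int k(\cdot,x)\,d\nu(x)$. Universality makes $T_k$ injective. In particular, (2) almost surely has a unique solution.

A continuous $f$ has zero $L_\epsilon$-risk if and only if $\|f-f^*\|_\infty\le\gamma$. This leads to the obstacle problem and its contact sets

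$$f_\infty:=\arg\min\{\|f\|_H:\|f-f^*\|_\infty\le\gamma\},\qquad \Gamma_\pm:=\{x\in X:f^*(x)-f_\infty(x)=\pm\gamma\}.$$

**Lemma 2.1** *If $\gamma>0$, then $f_\infty=T_k\mu$ for a unique finite signed measure $\mu$. Its positive and negative parts are carried by $\Gamma_+$ and $\Gamma_-$, respectively.*

Note that $\mu=0$ only in the trivial case $\|f^*\|_\infty\le\gamma$.

We say that $k$ has *width exponent* $\omega\ge1$ if there is a constant $c$ such that, for every $m\ge1$, some subspace $V\subset H$ of dimension at most $m$ satisfies $\sup_x\operatorname{dist}(k(\cdot,x),V)^2\le cm^{1-\omega}$. Every bounded kernel has width exponent $1$.

**Theorem 2.2** *Let $\gamma>0$ and let $k$ have width exponent $\omega$. Then the expected number of free support vectors is $O(n^{1/(1+\alpha\omega)})$, uniformly in $\lambda$. If $\lambda_n\to0$ and $\lambda_nn^{\alpha\omega/(1+\alpha\omega)}\to\infty$, then*

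$$\frac{\#SV(f_{D,\lambda_n})}{\lambda_nn}\to2\|\mu\|\qquad\text{in mean}.$$

*In particular, this holds for every universal kernel if $\lambda_n\to0$ and $\lambda_n^2n\to\infty$.*

This settles the range of $\lambda_n$ considered in [17]. It also shows that less regularization gives more sparsity, and our main result describes where this improvement ends. We need a further assumption.

**(S)** $X\subset\mathbb R^d$, and $\mathrm P_X$ has a bounded Lebesgue density $p$ that is positive almost everywhere on $X$. For an integer $s>d/2$, the kernel $k$ is the Green's function of $A:=(1-\Delta)^s$ on $\mathbb R^d$.

Thus $k$ is the Matérn kernel of the Sobolev space $H^s(\mathbb R^d)$. We will see that it has width exponent $2s/d$. We write $\mu=\rho\,dx+\mu_{\rm sing}$ for the Lebesgue decomposition and set

$$\theta:=\frac d{d+2s\alpha},\qquad W(x):=\big(\kappa\,p(x)\,|\rho(x)|^\alpha\big)^\theta .$$

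The limiting constants come from an SVM on infinitely many points. Let $\Sigma_1:=\{1\}$ and $\Sigma_2:=\{-1,1\}$. Let $\Pi=\{(z_j,t_j,\sigma_j)\}$ be a Poisson process on $\mathbb R^d\times[0,\infty)\times\Sigma_\iota$, $\iota\in\{1,2\}$, with intensity $\alpha t^{\alpha-1}dz\,dt$ for each sign. Given $a\in[0,\infty)$, the *cell problem* asks for a continuous $G:\mathbb R^d\to\mathbb R$ with $G(z)=O(\log|z|)$ at infinity, and finite weights $0\le m_j\le1/a$, such that

$$(-\Delta)^sG=1-\sum_j\sigma_jm_j\delta_{z_j},\qquad m_j=\begin{cases}0&\text{if }\sigma_jG(z_j)<t_j,\\ 1/a&\text{if }\sigma_jG(z_j)>t_j.\end{cases}\tag{4}$$

For $a=0$ the second case is forbidden. The sum is locally finite, and $G$ determines the weights.

**Proposition 2.3** *The cell problem almost surely has exactly one solution $G_{\iota,a}$. Moreover,*

$$\Psi_\iota(a):=\mathbb E\,\#\{j:z_j\in[0,1)^d,\ m_j>0\}\in(0,\infty).$$

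The functions $\Psi_1$ and $\Psi_2$ depend only on $d$, $s$, and $\alpha$. Here is the main result.

**Theorem 2.4** *Assume (S) and $\gamma>0$, and let $2\lambda_nn^{1-\theta}\to a\in[0,\infty)$. Then*

$$\frac{\#SV(f_{D,\lambda_n})}{n^\theta}\to a\|\mu_{\rm sing}\|+\int_{\{\rho\neq0\}}W\,\Psi_1\Big(\frac{a|\rho|}W\Big)\,dx\qquad\text{in mean}.$$

The case $a=\infty$ is Theorem 2.2 with $\omega=2s/d$. Up to passing to subsequences, the two theorems therefore cover every sequence $\lambda_n\to0$. The case $a=0$ is particularly simple. It includes the hard-margin SVM, since by Lemma 3.1 the bound $C$ is inactive once it exceeds a constant.

**Corollary 2.5** *Assume (S), $\gamma>0$, and $\lambda_nn^{1-\theta}\to0$. Then*

$$\frac{\#SV(f_{D,\lambda_n})}{n^{d/(d+2s\alpha)}}\to\Psi_1(0)\int_X\big(\kappa\,p\,|\rho|^\alpha\big)^{d/(d+2s\alpha)}dx\qquad\text{in mean}.$$

To see the link with convex hulls, take $d=s=\alpha=1$, so that $k(x,x')=\frac12e^{-|x-x'|}$. For $a=0$ and $\iota=1$, (4) says that $G(z)+z^2/2$ is the lower boundary of the convex hull of a unit rate Poisson process above the parabola $z^2/2$. Hence $\Psi_1(0)$ is the constant $(2/3)^{1/3}\Gamma(5/3)\approx0.79$ of [12]. The growth is $n^{1/3}$, and $\int(p|\rho|)^{1/3}$ takes the place of the affine perimeter, with $\rho$ in the role of the curvature.

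The limit in Corollary 2.5 is positive unless $\mu$ is singular. The next result shows positivity for smooth $f^*$ with $Af^*\not\equiv0$ and small $\gamma$, and it identifies $\rho$.

**Proposition 2.6** *Assume (S). Let $E$ be a compact subset of the interior of $X$ such that $f^*$ is $C^{2s}$ near $E$ and $Af^*$ has no zero on $E$. Then, for all sufficiently small $\gamma>0$, we have $\rho=Af^*-\gamma\operatorname{sign}(Af^*)$ almost everywhere on $E$.*

For $\gamma>0$ the SVM converges to $f_\infty$, so it recovers the conditional median $f^*$ only up to $\gamma$. Our last theorem treats $\gamma=0$, where this bias disappears. We use the familiar source condition that $f^*$ lies in the range of the integral operator.

**Theorem 2.7** *Assume (S) with $X=[0,1]^d$ and $\inf_X p>0$. Let $\epsilon=b$ and $f^*=T_k\mu$, where $\mu=\rho\,dx$ with $\rho$ bounded. If $2\lambda_nn^{1-\theta}\to a\in[0,\infty)$, then*

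$$\frac{\#SV(f_{D,\lambda_n})}{n^\theta}\to\int_{\{\rho\neq0\}}W\,\Psi_2\Big(\frac{a|\rho|}W\Big)\,dx\qquad\text{in mean}.$$

*Moreover, for almost all $x$ with $\rho(x)\neq0$, we have in distribution*

$$n^{2s/(d+2s\alpha)}\big(f^*(x)-f_{D,\lambda_n}(x)\big)\to\rho(x)\,W(x)^{-2s/d}\,G_{2,\,a|\rho(x)|/W(x)}(0).$$

Here the pointwise error has order $(\#SV)^{-2s/d}$. For uniform noise, the SVM has $o(\sqrt n)$ support vectors and pointwise error $o(n^{-1/2})$ at the same time. Fast rates under noise with sharp endpoints are known for other estimators, see [9].

Our proofs of Theorems 2.4 and 2.7 use that $A$ is a differential operator. For non-integer $s$ we only have Theorem 2.2.

## 3 Proofs

The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. We write $B_R$ for the ball of radius $R$ about the origin. We identify $\beta$ with the measure $\sum_i\beta_i\delta_{x_i}$, write $F$ for the set of free support vectors, and put

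$$g:=f_\infty-f_{D,\lambda}.$$

In the setting of Theorem 2.7 we have $f_\infty=f^*$ and $\Gamma_\pm=X$. For $\sigma=\pm1$ define

$$v_i^\sigma:=b-\sigma\xi_i,\qquad u_i^\sigma:=v_i^\sigma+\gamma-\sigma(f^*-f_\infty)(x_i).$$

Then $u_i^\sigma\ge v_i^\sigma\ge0$, and $u_i^\sigma=v_i^\sigma$ if $x_i\in\Gamma_\sigma$. By (3), $\mathbb P(v_i^\sigma\le t)\sim\kappa t^\alpha$ as $t\searrow0$. For a support vector we abbreviate $v_i:=v_i^{\operatorname{sign}\beta_i}$.

Since $\sigma(y_i-f_{D,\lambda}(x_i))-\epsilon=\sigma g(x_i)-u_i^\sigma$, the Karush-Kuhn-Tucker conditions of (2) read

$$\sigma\beta_i>0\ \Rightarrow\ \sigma g(x_i)\ge u_i^\sigma,\qquad\qquad \sigma g(x_i)>u_i^\sigma\ \Rightarrow\ \sigma\beta_i=C.\tag{5}$$

In particular, $g\beta$ is a non-negative measure.

**Lemma 3.1** *Let $\lambda_n\to0$, and assume $f^*\in H$ if $\gamma=0$. Then $\|f_{D,\lambda}\|_H\le\|f_\infty\|_H$, and $\|g\|_H\to0$ in probability. If $\gamma>0$, then Lemma 2.1 holds, $\|\beta\|$ is bounded by a constant independent of $n$ and $\lambda$, and $|\beta|\to|\mu|$ weakly in probability.*

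***Proof:*** The empirical risk of $f_\infty$ is zero. Hence $\|f_{D,\lambda}\|_H\le\|f_\infty\|_H$, and the empirical risk of $f_{D,\lambda}$ is at most $\lambda\|f_\infty\|_H^2$. Closed balls of $H$ are compact in $C(X)$, so by the uniform law of large numbers the risk of $f_{D,\lambda_n}$ tends to zero in probability.

If $\|f_j\|_H\le\|f_\infty\|_H$ and the risks of $f_j$ tend to zero, then every weak limit point of $(f_j)$ has zero risk and thus equals $f_\infty$. The norm bound makes the convergence strong. This proves $\|g\|_H\to0$ in probability.

Now let $\gamma>0$ and fix $f_0\in H$ with $\|f_0-f^*\|_\infty\le\gamma/2$. If $\sigma\beta_i>0$, then $\sigma(f_0-f_{D,\lambda})(x_i)\ge\gamma/2$. Therefore

$$\tfrac\gamma2\|\beta\|\le\langle f_{D,\lambda},f_0-f_{D,\lambda}\rangle_H\le\tfrac14\|f_0\|_H^2 .$$

Consider any sequence of training sets along which $\|g\|_H\to0$. Every weak limit point $\mu$ of $\beta$ satisfies $T_k\mu=f_\infty$, so it is unique. By (5), $\sigma\beta_i>0$ implies $\sigma(f^*-f_\infty)(x_i)\ge\gamma-\|g\|_\infty$. Thus the limit points of $\beta^+$ and $\beta^-$ are carried by the disjoint sets $\Gamma_+$ and $\Gamma_-$, and so they equal $\mu^+$ and $\mu^-$. ∎

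The next lemma bounds the number of free support vectors by the mass of their coefficients.

**Lemma 3.2** *Let $k$ have width exponent $\omega$. For a Borel set $U\subset X$ and $t>0$ let $J:=\{i\in F:x_i\in U,\ v_i>t\}$. Then, for $l\in\{0,1\}$ and with $c$ independent of $U$, $t$, and $\lambda$,*

$$(\mathbb E\,\#J)^\omega\le c\,t^{-1-l}\ \mathbb E\sum_{i:\,x_i\in U}v_i^l\,|\beta_i| .$$

***Proof:*** For an index set $I$ let $K_I$ be its kernel matrix. Since (2) is strongly concave, $\beta$ is a Lipschitz function of the label vector $y$.

Prescribe for each coordinate of $\beta$ one of the sets $\{-C\}$, $(-C,0)$, $\{0\}$, $(0,C)$, $\{C\}$. The optimality conditions then become linear equations and inequalities in $(y,\beta)$. So the corresponding set of $y$ is convex, and on it $K_F\beta_F-y_F$ is constant.

Now fix all data except $v=v_i^+$. By the above, $\beta_i^+$ is a continuous piecewise linear function of $v$ with slope $-S_i(v)$, where $S_i:=\mathbf 1_{\{0<\beta_i<C\}}(K_F^{-1})_{ii}$. Hence $\beta_i^+(v)\ge\int_v^{2b}S_i$. By (3) and the boundedness of $q$,

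$$\int_0^vu^lq(b-u)\,du\ge c\,v^{l+1}q(b-v),\qquad 0<v\le 2b.$$

Fubini's theorem now gives $\mathbb E\,v^l\beta_i^+\ge c\,\mathbb E\,v^{l+1}S_i$. The same argument applies to $\beta_i^-$, and summing over $i$ yields

$$\mathbb E\sum_{i:\,x_i\in U}v_i^l|\beta_i|\ \ge\ c\,t^{l+1}\,\mathbb E\sum_{i\in J}(K_F^{-1})_{ii}\ \ge\ c\,t^{l+1}\,\mathbb E\operatorname{tr}K_J^{-1}.$$

The last step holds because $1/(K_I^{-1})_{ii}$ is the squared distance of $k(\cdot,x_i)$ from the span of the other $k(\cdot,x_j)$, $j\in I$.

By Jensen's inequality it remains to show $\operatorname{tr}K_J^{-1}\ge cm^\omega$ for $m:=\#J$. This is clear for $m\le1$. Otherwise we project onto the subspace $V$ of dimension at most $\lfloor m/2\rfloor$ and onto its complement. This gives $K_J=K'+K''$ with positive semidefinite matrices satisfying $\operatorname{rank}K'\le m/2$ and $\operatorname{tr}K''\le cm^{2-\omega}$. For an orthonormal basis $(e_j)$ of $\ker K'$ we obtain

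$$\operatorname{tr}K_J^{-1}\ge\sum_j\frac1{\langle K_Je_j,e_j\rangle}\ge\frac{(m/2)^2}{\operatorname{tr}K''}\ge cm^\omega.\qquad∎$$

***Proof of Theorem 2.2:*** The expected number of samples with $\min(v_i^+,v_i^-)\le t$ is at most $cnt^\alpha$. So Lemmas 3.1 and 3.2 give $\mathbb E\#F\le cnt^\alpha+ct^{-1/\omega}$, and we choose $t=n^{-\omega/(1+\alpha\omega)}$. Furthermore,

$$\#SV(f_{D,\lambda})=2\lambda n\|\beta\|+\sum_{i\in F}\big(1-|\beta_i|/C\big).\tag{6}$$

The sum lies in $[0,\#F]$, and $\|\beta\|\to\|\mu\|$ in mean by Lemma 3.1. The last assertion follows by taking $\omega=1$, since $\alpha\ge1$. ∎

From now on we assume (S). We recall the Bramble-Hilbert estimate [4, Chapter 4]. If $I$ is a cube of side $\ell$ and $P_I$ is the $L_2(I)$-projection onto the polynomials of degree less than $s$, then

$$\sup_I|f-P_If|\le c\,\ell^{s-d/2}\|\nabla^sf\|_{L_2(I)}.\tag{7}$$

Applied to a grid covering $X$, this approximates all point evaluations up to $c\ell^{s-d/2}$ by functionals from a space of dimension $O(\ell^{-d})$. Hence $k$ has width exponent $2s/d$.

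The formula $g=T_k(\mu-\beta)$ defines $g$ on all of $\mathbb R^d$. We have $\|g\|_{H^s(\mathbb R^d)}=\|g\|_H$ and $Ag=\mu-\beta$. Given a center $\bar x$ and $r\in(0,1]$, put

$$g_r(z):=r^{-2s}g(\bar x+rz),\qquad\nu_r(E):=r^{-d}\nu(\bar x+rE),\qquad A_r:=(r^2-\Delta)^s .$$

Then

$$A_rg_r=\mu_r-\beta_r,\qquad g_r\beta_r\ge0.\tag{8}$$

We need the following standard Caccioppoli inequality and a consequence of it. If $A_rw$ is a measure, the pairing below is the integral against this measure, as one sees by mollification.

**Lemma 3.3** *Let $\psi\in C_c^\infty(B_{R+1})$ with $0\le\psi\le1$ and $\psi=1$ on $B_R$, and put $\varphi_R:=\psi^{2s}$. There are $c_1,c_2>0$ such that, for all $r\in[0,1]$ and $w\in H^s(B_{R+1})$,*

$$c_1\|w\|_{H^s(B_R)}^2\le\langle A_rw,\varphi_Rw\rangle+c_2\|w\|^2_{L_2(B_{R+1})}.$$

***Proof:*** Let $I_j:=\|\psi^j\nabla^jw\|_2$. For $j<i\le s$ we have $|\nabla^{i-j}\psi^{2s}|\le c\psi^{i+j}$. The Leibniz rule thus gives

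$$\langle A_rw,\varphi_Rw\rangle=\sum_{i=0}^s\binom si r^{2(s-i)}\int\nabla^iw\cdot\nabla^i(\varphi_Rw)\ \ge\ I_s^2-c\sum_{j<i\le s}I_iI_j .$$

Integration by parts gives $I_j^2\le cI_{j-1}(I_j+I_{j+1})$ for $1\le j<s$. By Young's inequality and induction, $I_j\le\delta I_s+c_\delta I_0$ for all $j<s$ and $\delta>0$. Choosing $\delta$ small proves the claim. ∎

**Lemma 3.4** *For every $\rho_0>0$ there is an $\eta\in(0,1]$ with the following property. If $r\in[0,1]$, $w\in H^s(B_2)$, $|w|\le\eta$ on $B_2$, and*

$$\langle A_rw,\varphi_1w\rangle\le\eta^2-\rho_0\int\varphi_1|w|,$$

*then $|w|\le4^{-2s}\eta$ on $B_1$.*

***Proof:*** Lemma 3.3 gives $c_1\|w\|^2_{H^s(B_1)}+\rho_0\|w\|_{L_1(B_1)}\le c\eta^2$. Since $H^s(B_1)$ embeds compactly into $C(\bar B_1)$, Ehrling's lemma yields, for every $\delta>0$,

$$\sup_{B_1}|w|\le\delta\|w\|_{H^s(B_1)}+c_\delta\|w\|_{L_1(B_1)}\le c\,(\delta+c_\delta\eta/\rho_0)\,\eta .$$

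Choose first $\delta$ and then $\eta$. ∎

For $w=g_r$ the conclusion says that $|g_{r/4}|\le\eta$ on $B_4$. So the lemma can be iterated.

***Proof of Proposition 2.6:*** Let $E'$ be a compact neighborhood of $E$ with the same properties. There are $r_0\in(0,1]$ and $\rho_0>0$ such that, for each $\bar x\in E'$, the ball $\bar x+4r_0B_1$ lies in $X$, and $f^*$ is $C^{2s}$ with $|Af^*|\ge2\rho_0$ on it. By symmetry assume $Af^*(\bar x)>0$.

Let $\gamma\le\min\{\rho_0,\eta r_0^{2s}/2\}$ and $w:=f^*-\gamma-f_\infty$. On the ball we have $-2\gamma\le w\le0$ and $Aw=(Af^*-\gamma)\,dx-\mu$. Lemma 2.1 gives $w\mu\ge0$. Hence the rescaled functions satisfy $\langle A_rw_r,\varphi_1w_r\rangle\le-\rho_0\int\varphi_1|w_r|$ for all $r\le r_0$.

Applying Lemma 3.4 at the scales $r=4^{-j}r_0$ shows $|w(\bar x)|\le\eta r^{2s}$ for all these $r$. Thus $f_\infty=f^*-\gamma\operatorname{sign}(Af^*)$ on $E'$. Applying $A$ in the interior of $E'$ gives the assertion. ∎

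We turn to the cell problem. It is convenient to replace the constant $1$ in (4) by $\rho_0\ge0$, and to multiply the intensity by $\kappa_0>0$. We allow $\rho_0=0$ only if both signs are present. For $\rho_0>0$ put $W_0:=(\kappa_0\rho_0^\alpha)^\theta$. The substitution

$$G(z)=\rho_0W_0^{-2s/d}\,\tilde G(W_0^{1/d}z),\tag{9}$$

with the same rescaling of the points, turns this problem into the original one with parameter $a\rho_0/W_0$.

We use two facts on Poisson processes [10]. First, $\Pi$ is ergodic under translations of $z$. Second, if $\Lambda$ is its intensity measure, then the Mecke formula $\mathbb E\sum_{\pi\in\Pi}\Phi(\pi,\Pi)=\int\mathbb E\,\Phi(\pi,\Pi\cup\{\pi\})\,d\Lambda(\pi)$ holds for all measurable $\Phi\ge0$. The pairs $(\Pi,G)$ solving the cell problem form a Borel set, so the quantities below are universally measurable.

**Lemma 3.5** *Almost surely the cell problem has at most one solution, and no $j$ satisfies both $m_j=0$ and $\sigma_jG(z_j)=t_j$.*

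***Proof:*** Let $G$ and $G'$ be solutions for the same configuration, and let $w:=G-G'$. Locally finite measures lie in $H^{-s}_{\rm loc}$, so $w\in H^s_{\rm loc}$ by elliptic regularity. The conditions on the weights give $\sigma_jw(z_j)(m_j-m_j')\ge0$, that is, $w\,(-\Delta)^sw\le0$. Applying Lemma 3.3 with $r=0$ and the cutoff $\varphi_1$ to $w(R\,\cdot)$, we find

$$\int_{B_R}|\nabla^sw|^2=O(R^{d-2s}\log^2R)\to0\qquad\text{as }R\to\infty.$$

So $w$ is a polynomial of logarithmic growth. In other words, *all solutions differ by constants and have the same weights.*

If $\rho_0=0$, then $G=0$ is a solution with zero weights. No other constant is, because both signs have arbitrarily small marks $t_j$.

Let $\rho_0>0$. Every solution has a point with $\sigma_j=1$ and $m_j>0$. Otherwise $(-\Delta)^sG\ge\rho_0$, and testing against $\varphi_1(\cdot/R)$ would give $R^d=O(R^{d-2s}\log R)$. At this point $G(z_j)\ge t_j>0$. There are also points with $\sigma_j=1$ and $m_j=0$, at which $G(z_j)\le t_j$. Hence the solutions, if any exist, form a compact segment from some $G_{\min}$ to $G_{\min}+\ell(\Pi)$. Put $\ell(\Pi):=0$ if there is no solution.

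The length $\ell(\Pi)$ is translation invariant, so it almost surely equals a constant $\ell_0$. Suppose $\ell_0>0$, and add a point $\pi=(z,t,1)$ with

$$\max\{0,G_{\min}(z)\}<t<G_{\min}(z)+\ell_0 .$$

Such points form a set of positive $\Lambda$-measure, since $G_{\min}$ is positive somewhere. The function $G_{\min}$ remains a solution and gives $\pi$ the weight zero. So the new solutions are exactly the old ones with $G(z)\le t$, and $\ell(\Pi\cup\{\pi\})<\ell_0$. But the Mecke formula shows that $\ell(\Pi\cup\{\pi\})=\ell_0$ almost surely for $\Lambda$-almost all $\pi$. Hence $\ell_0=0$.

Finally, if $m_j=0$, then $G$ also solves the problem with the $j$th point removed. By the Mecke formula and uniqueness, the expected number of $j$ as in the last assertion is therefore at most

$$\int\mathbb P\big(\Pi\text{ has a solution with }\sigma G(z)=t\big)\,d\Lambda(z,t,\sigma)=0.\qquad∎$$

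We now work in the setting of Theorem 2.4 or Theorem 2.7. In the first case put $\Sigma:=\Sigma_1$ and $\vartheta(r):=1-r$. In the second case put $\Sigma:=\Sigma_2$ and $\vartheta:=1$. Let

$$h:=n^{-1/(d+2s\alpha)},\qquad\text{so that}\qquad h^{-d}=n^\theta=nh^{2s\alpha}\quad\text{and}\quad h^d/C\to a.$$

Extend $p$ by zero outside $X$. We call $x_0$ *regular* if the following hold:

- $x_0$ is a Lebesgue point of $p$, and $p(x_0)>0$.
- $|\mu-\rho(x_0)\,dx|(x_0+rB_1)=o(r^d)$ as $r\to0$.
- If $\gamma>0$, then $\rho(x_0)\ne0$ and $x_0$ is a density point of $\Gamma_{\operatorname{sign}\rho(x_0)}$.

By Lebesgue's differentiation theorem, almost every point of $\{\rho\ne0\}$ is regular. For $\gamma=0$, almost every point of $X$ is regular.

Fix a regular $x_0$. By symmetry we assume $\rho_0:=\rho(x_0)\ge0$. Define

$$G_n(z):=h^{-2s}g(x_0+hz),\qquad\Pi_n:=\Big\{\Big(\frac{x_i-x_0}h,\frac{v_i^\sigma}{h^{2s}},\sigma\Big):i\le n,\ \sigma\in\Sigma\Big\}.$$

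Since $v_i^++v_i^-=2b$, a sample eventually contributes at most one point to a given bounded window. By (3) and the Poisson limit theorem, $\Pi_n$ converges in distribution to the process $\Pi$ with $\kappa_0=\kappa p(x_0)$. For two distinct regular points, the processes converge jointly to independent limits.

For $M>0$ and $x\in\mathbb R^d$ we further define the local count

$$Z_n^M(x):=\sum_i\vartheta(|\beta_i|/C)\,\mathbf 1\big\{\beta_i\ne0,\ x_i\in x+h[0,1)^d,\ v_i\le Mh^{2s}\big\}.$$

**Theorem 3.6** *The cell problem with parameters $\rho_0,\kappa_0,a$ almost surely has a solution $G$, and $\mathbb E|G(0)|<\infty$. Moreover, $(\Pi_n,G_n,Z_n^M(x_0))$ converges in distribution to $(\Pi,G,Z^M(x_0))$, where functions carry the topology of locally uniform convergence and*

$$Z^M(x_0):=\sum_j\vartheta(am_j)\,\mathbf 1\{m_j>0,\ z_j\in[0,1)^d,\ t_j\le M\}.$$

***Proof:*** *Step 1: from one scale to the next.* If $\gamma>0$, take $\eta$ from Lemma 3.4 and $\delta:=\eta^2/(4\rho_0\operatorname{vol}B_2)$. If $\gamma=0$, take $\eta:=1$ and $\delta:=4^{-2s}$.

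Fix $z\in\mathbb R^d$ and rescale about $\bar x:=x_0+hz$. We consider scales $h\le r\le r_0$, where $r_0$ is small and independent of $n$. Only $r_0$ will depend on $z$; the other constants will not. Since $\bar x+rB_4\subset x_0+rB_{4+|z|}$, regularity allows us to choose $r_0$ such that

$$|\mu_r-\rho_0\,dx|(B_4)\le\eta/2\qquad\text{for }h\le r\le r_0.\tag{10}$$

Suppose that $|g_r|\le\eta$ on $B_4$. Then (8), (10), and Lemma 3.3 give

$$c_1\|g_r\|^2_{H^s(B_3)}+\int_{B_3}g_r\,d\beta_r\le c_3.\tag{11}$$

Bounded subsets of $H^s(B_3)$ are equicontinuous. So there is a fixed finite cover of $B_2$ by balls $B'\subset B_3$, on each of which every function obeying the norm bound in (11) oscillates by at most $\delta/2$.

Let $\mathcal E_r$ be the event that, for each $B'$ and each $\sigma\in\Sigma$, at least $c_4(r/h)^{d+2s\alpha}$ samples satisfy

$$x_i\in(\bar x+rB')\cap\Gamma_\sigma\qquad\text{and}\qquad v_i^\sigma\le\delta r^{2s}/2 .$$

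Note that $nr^{d+2s\alpha}=(r/h)^{d+2s\alpha}$. By regularity and (3), we can choose $c_4$ and then decrease $r_0$ so that the expected number of such samples is at least twice the required number. Chernoff's inequality then gives

$$\mathbb P(\mathcal E_r\text{ fails})\le c\exp\big(-c_4(r/h)^{d+2s\alpha}/4\big).\tag{12}$$

Assume that $\mathcal E_r$ occurs and that $\sigma g_r>\delta$ somewhere in $B_2$ for some $\sigma\in\Sigma$. Then $\sigma g_r>\delta/2$ on some $B'$. By (5), all samples counted for $B'$ and $\sigma$ have $\sigma\beta_i=C$. Hence

$$\int_{B_3}g_r\,d\beta_r\ge\frac{\delta c_4}2\cdot\frac C{h^d}\cdot\Big(\frac rh\Big)^{2s\alpha}.$$

As $C/h^d$ is bounded away from zero, this contradicts (11) if $r\ge R_0h$ for a suitable constant $R_0\ge1$. For such $r$ we thus have $\sigma g_r\le\delta$ on $B_2$ for all $\sigma\in\Sigma$.

If $\gamma=0$, this already gives $|g_r|\le4^{-2s}\eta$ on $B_1$. If $\gamma>0$, it gives $g_r\le2\delta-|g_r|$ on $B_2$. Then (8) and (10) yield

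$$\langle A_rg_r,\varphi_1g_r\rangle\le\int\varphi_1g_r\,d\mu_r\le\rho_0\int\varphi_1g_r+\frac{\eta^2}2\le\eta^2-\rho_0\int\varphi_1|g_r|,$$

and Lemma 3.4 gives the same bound. In both cases we have shown that, for $R_0h\le r\le r_0$ and on $\mathcal E_r$,

$$|g_r|\le\eta\text{ on }B_4\quad\Longrightarrow\quad|g_{r/4}|\le\eta\text{ on }B_4.\tag{13}$$

*Step 2: tightness and growth.* Let $R\ge R_0$ and consider the scales $r=4^jRh\le r_0$, $j\ge0$. The largest of them exceeds $r_0/4$. By Lemma 3.1, the premise of (13) holds at this scale with probability tending to one. Iterating (13) down to $r=Rh$ and summing (12), we obtain

$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{z+B_{4R}}|G_n|>R^{2s}\Big)\le c_5\exp\big(-R^{d+2s\alpha}/c_5\big),\tag{14}$$

where $c_5$ does not depend on $z$ or $R$.

For $z=0$, whenever the iteration succeeds, (11) also bounds $G_n$ in $H^s(B_{3R})$. Hence $(\Pi_n,G_n)$ is tight. Let $(\Pi,G)$ be the limit along a subsequence. The event in (14) is open, so $G$ obeys the same tail bound. In particular $\mathbb E|G(0)|<\infty$.

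Now take $z\in\mathbb Z^d$ large and $R^{2s}=\log|z|$. Since $(d+2s\alpha)/(2s)>1$, the bounds are summable over $z$. The Borel-Cantelli lemma gives $G(z)=O(\log|z|)$ almost surely.

*Step 3: the limit solves the cell problem.* Two further events have probability tending to one. First, in a given bounded window, all points of $\Pi_n$ satisfy $x_i\in\Gamma_\sigma$, and hence $u_i^\sigma=v_i^\sigma$. This follows from regularity. Second, if $\gamma>0$, a fixed neighborhood of $x_0$ contains no sample with $\beta_i<0$. Indeed, $u_i^-\ge\gamma$ near $x_0\in\Gamma_+$, while $\|g\|_\infty\to0$.

By Skorokhod's theorem and a further subsequence, we may assume that the following hold almost surely: $G_n\to G$ locally uniformly, $\Pi_n\to\Pi$ vaguely, and both events eventually occur for every window.

Fix $R$ and $t>\sup_{B_R}|G|$ such that $\Pi$ has no point on the boundary of the window $B_R\times[0,t)$. By (5), for large $n$ every support vector in $x_0+hB_R$ corresponds to a point of $\Pi_n$ in this window. These finitely many points converge to the points of $\Pi$ in the window, whose locations $z_j$ are distinct.

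Consider (8) with $\bar x=x_0$ and $r=h$. In the sense of distributions, $A_hG_n\to(-\Delta)^sG$ and $\mu_h\to\rho_0\,dx$. Testing against a bump function around $z_j$ shows that the corresponding numbers $|\beta_i|/h^d$ converge to a finite limit $m_j\le1/a$. It follows that $(-\Delta)^sG=\rho_0-\sum_j\sigma_jm_j\delta_{z_j}$ on $B_R$, where points with larger marks get weight zero.

If $\sigma_jG(z_j)<t_j$, then (5) gives $\beta_i=0$ for large $n$, so $m_j=0$. If $\sigma_jG(z_j)>t_j$, then $|\beta_i|=C$ for large $n$, so $m_j=1/a$. This is impossible for $a=0$, since $m_j$ is finite. Thus $G$ solves the cell problem.

By Lemma 3.5, $G$ is almost surely a function of $\Pi$, and this function does not depend on the subsequence. Hence the whole sequence converges. Lemma 3.5 also shows that $m_j=0$ implies $\sigma_jG(z_j)<t_j$. So a point of the window is eventually a support vector if $m_j>0$, and eventually not a support vector if $m_j=0$. This gives $Z_n^M(x_0)\to Z^M(x_0)$. ∎

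For $\gamma=0$ we need a substitute for the bound on $\|\beta\|$.

**Lemma 3.7** *In the setting of Theorem 2.7 we have $\mathbb E\sum_iv_i|\beta_i|\le ch^{2s}$.*

***Proof:*** Let $L_i:=L_\epsilon(y_i,f_{D,\lambda}(x_i))$. We have $\sigma g(x_i)\le v_i^\sigma+L_i$ for both signs, and (5) gives $\beta_ig(x_i)=v_i|\beta_i|+CL_i$. Since $\|g\|_H^2=\int g\,d(\mu-\beta)$, we obtain

$$\|g\|_H^2+\sum_iv_i|\beta_i|+C\sum_iL_i\le\|\rho\|_\infty\int_X|g| .\tag{15}$$

Choose an integer $N$ with $2\|\rho\|_\infty h^d/N\le C$ for all $n$. Partition $X$ into congruent cubes $I$ with side in $[h/2,h]$. Split each $I$ into a fixed number of congruent subcubes, so many that every polynomial $P$ of degree less than $s$ oscillates by at most $\frac12\sup_I|P|$ on each of them.

Let $V_I$ be the smallest $t$ such that every subcube of $I$ contains, for each sign, $N$ samples with $v_i^\sigma\le t$. Put $V_I:=\infty$ if there is no such $t$. On some subcube and for some sign we have $\sigma P_Ig\ge\frac12\sup_I|P_Ig|$. Averaging over the corresponding $N$ samples and using (7), we get

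$$\sup_I|g|\le2V_I+\frac2N\sum_{x_i\in I}L_i+ch^{s-d/2}\|\nabla^sg\|_{L_2(I)}.$$

By Lemma 3.1, $\|g\|_\infty$ is bounded by a constant $c_0$. So we may replace $V_I$ by $\min\{V_I,c_0\}$.

We insert this bound into (15). The terms $L_i$ are absorbed by the choice of $N$, and the Cauchy-Schwarz inequality gives

$$\sum_iv_i|\beta_i|\le ch^d\sum_I\min\{V_I,c_0\}+ch^s\|g\|_H-\|g\|_H^2\le ch^d\sum_I\min\{V_I,c_0\}+ch^{2s}.$$

Since $\inf_Xp>0$, Chernoff's inequality shows $\mathbb P(V_I>th^{2s})\le ce^{-t^\alpha/c}$ whenever $th^{2s}\le2b$. Hence $\mathbb E\min\{V_I,c_0\}\le ch^{2s}$, and the claim follows. ∎

***Proof of Theorems 2.4 and 2.7:*** For $M\in[1,\infty]$ let

$$S_n^M:=h^d\sum_i\vartheta(|\beta_i|/C)\,\mathbf 1\{\beta_i\neq0,\ v_i\le Mh^{2s}\}=\int_{\mathbb R^d}Z_n^M(x)\,dx .$$

We first show that

$$\mathbb E\,(S_n^\infty-S_n^M)\le cM^{-d/(2s)}.\tag{16}$$

If $\gamma>0$, only free support vectors contribute. Then (16) follows from Lemma 3.1 and Lemma 3.2 with $l=0$ and $t=Mh^{2s}$. If $\gamma=0$, Lemma 3.7 and Lemma 3.2 with $l=1$ bound the contribution of the free support vectors by $cM^{-d/s}$. By Lemma 3.7, those with $|\beta_i|=C$ contribute at most $ch^d/(CM)\le c/M$. This proves (16).

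Now fix $M<\infty$. Each $Z_n^M(x)$ is dominated by a binomial variable with mean at most $cM^\alpha$. So all its moments are bounded uniformly in $x$ and $n$.

Let $\mathcal R$ be the set of regular points. For distinct $x,x'\in\mathcal R$, the limits $Z^M(x)$ and $Z^M(x')$ in Theorem 3.6 are functions of independent Poisson processes. Hence $\mathbb EZ_n^M(x)\to\mathbb EZ^M(x)$, and the covariance of $Z_n^M(x)$ and $Z_n^M(x')$ tends to zero. Dominated convergence gives

$$\int_{\mathcal R}Z_n^M(x)\,dx\to\int_{\mathcal R}\mathbb EZ^M(x)\,dx\qquad\text{in mean square}.\tag{17}$$

Next we show that the integral of $Z_n^M$ over the complement of $\mathcal R$ tends to zero in mean. Outside the compact set $X$, the function $Z_n^M$ vanishes except within distance $h\sqrt d$ of $X$, and the volume of this region tends to zero. For $\gamma=0$ nothing else remains.

For $\gamma>0$ it remains to treat $X_0:=\{x\in X:\rho(x)=0\}$. Given $\zeta>0$, choose a compact $E\subset X_0$ with $|\mu|(E)=0$ and $\operatorname{vol}(X_0\setminus E)<\zeta$. Then choose a closed neighborhood $U$ of $E$ in $X$ with $|\mu|(U)<\zeta$. Lemma 3.1 gives $\limsup_n\mathbb E|\beta|(U)\le\zeta$. For large $n$ we have

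$$\int_EZ_n^M\le h^d\,\#\{i\in F:x_i\in U\}.$$

We count the samples with $v_i\le t:=\sqrt\zeta\,h^{2s}$ directly and the others by Lemma 3.2. This gives

$$\limsup_{n\to\infty}\mathbb E\int_{X_0}Z_n^M\le c\big(M^\alpha\zeta+\zeta^{\alpha/2}+\zeta^{d/(4s)}\big),$$

and we let $\zeta\to0$.

Thus $S_n^M$ converges in mean to the right-hand side of (17). By (16) and monotone convergence,

$$S_n^\infty\to\int_{\mathcal R}\mathbb EZ^\infty(x)\,dx<\infty\qquad\text{in mean}.\tag{18}$$

It remains to evaluate the integrand. If $\rho(x)=0$, then $G=0$ and $Z^\infty(x)=0$. Otherwise $G$ is stationary by uniqueness, and (9) shows that the points with $m_j>0$ have intensity $W\Psi_\iota(a|\rho|/W)$ at $x$.

For $\gamma=0$ we have $S_n^\infty=n^{-\theta}\#SV$, which proves the first assertion of Theorem 2.7. The second assertion is the convergence of $G_n(0)$ in Theorem 3.6, combined with (9).

For $\gamma>0$, we test the equation of the cell problem against a smooth compactly supported $\phi\ge0$ and take expectations. Stationarity gives

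$$\mathbb E\sum_jm_j\phi(z_j)=|\rho(x)|\int\phi-\mathbb EG(0)\int(-\Delta)^s\phi=|\rho(x)|\int\phi .$$

Therefore $\mathbb EZ^\infty=W\Psi_1(a|\rho|/W)-a|\rho|$ on $\mathcal R$. Finally, (6) reads

$$n^{-\theta}\#SV(f_{D,\lambda_n})=2\lambda_nn^{1-\theta}\|\beta\|+S_n^\infty .$$

The first term converges in mean to $a\|\mu\|=a\|\mu_{\rm sing}\|+a\int|\rho|$. Adding (18) proves Theorem 2.4. ∎

***Proof of Proposition 2.3:*** Uniqueness is Lemma 3.5. For the remaining claims take $X=[0,1]^d$, $p=1$, any noise satisfying (A) with exponent $\alpha$, and $f^*:=f_1+\gamma$ with $f_1:=T_k(dx)$. We use $\gamma=1$ for $\iota=1$ and $\gamma=0$ for $\iota=2$.

Every $f\in H$ with $\|f-f^*\|_\infty\le\gamma$ satisfies $\langle f-f_1,f_1\rangle_H=\int_X(f-f_1)\ge0$. Hence $f_\infty=f_1$ and $\rho=1$.

Since $\lambda_n$ can be chosen to give any $a$, Theorem 3.6 and (9) yield existence. The finiteness of $\Psi_\iota(a)$ follows from (18), whose proof did not use it. Finally, the proof of Lemma 3.5 shows that some weight is positive, and by stationarity this gives $\Psi_\iota(a)>0$. ∎
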